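# On the Performance of Capacitated User Equilibria Beyond Total Travel Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arc capacities do not change the worst ratio between the total travel time of the best user equilibrium and that of the system optimum. In a network with one origin-destination pair and no capacities, the same ratio holds for every $p$-norm of the users' travel times. We determine how far these two facts can be combined for one origin-destination pair. Our main result concerns *switch-proof* equilibria, in which no driver gains by changing her route even if she may keep her place on the saturated arcs that she already uses. For polynomial latencies with non-negative coefficients and fixed maximum degree $D\ge1$, we construct networks in which every such equilibrium is worse than the optimum by a factor of $\Omega(p\,2^{Dp})$ in the $p$-norm. We prove a matching upper bound that does not depend on the network, and we show that the uncapacitated ratio fails for every $p>1$. The two neighboring equilibrium concepts behave quite differently. The Beckmann equilibrium has no finite guarantee for any $p>1$. If drivers may only move to entirely unsaturated routes, the best equilibrium retains the uncapacitated ratio for all $p$, including the maximum travel time.

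## 1. Introduction

The equilibrium of Wardrop (1952) does not minimize total travel time, but it comes close. Roughgarden and Tardos (2002) bounded the loss by a factor of $4/3$ for linear latencies, and Roughgarden (2003) found the corresponding factor $\alpha(\mathcal L)$ for general classes $\mathcal L$ of latency functions. Schulz and Stier Moses (2002, Theorem 3.5) then showed that this guarantee survives the introduction of arc capacities, provided that one selects the right equilibrium. Their choice is the *Beckmann equilibrium*, which minimizes the potential of Beckmann, McGuire, and Winsten (1956) subject to the capacities. Correa, Schulz, and Stier-Moses (2004) extended the theorem to more general latencies.

These results concern the average user. Without capacities, that is enough to describe an equilibrium with one origin-destination (OD) pair, because all trips take equally long. The factor $\alpha(\mathcal L)$ then holds for every $p$-norm of the travel times; for the maximum travel time, see Weitz (2001) and Correa, Schulz, and Stier-Moses (2007). With capacities, drivers of the same OD pair can have very different travel times at equilibrium. It is therefore natural to ask whether the theorem of Schulz and Stier Moses can be improved to cover objectives that penalize long trips.

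The answer depends on a detail that is irrelevant to their theorem. In their definition of equilibrium, a driver can move to a route only if *all* of its arcs have residual capacity. A driver who already occupies a saturated arc, however, needs no additional capacity to stay on it. We call a flow *switch-proof* if it also resists such moves. This concept is not new. It expresses that no small bundle of drivers gains by a feasible switch, in the spirit of Bernstein and Smith (1994), and the distinction is discussed by Marcotte, Nguyen, and Schoeb (2004) and Correa et al. (2004). Beckmann equilibria are switch-proof, so all three concepts have the same guarantee for total travel time.

We show that they separate as soon as $p>1$. Consider one OD pair and polynomial latencies with non-negative coefficients and degree at most $D$, where $D\geq 1$ is fixed. Write $\alpha_D$ for the ratio without capacities. The worst ratio of the best equilibrium of each kind to the optimum is as follows. The first column is known, and the other two are proved here.

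| | $p=1$ | $1<p<\infty$ | $p=\infty$ |
|---|---|---|---|
| Beckmann equilibrium | $\alpha_D$ | $\infty$ | $\infty$ |
| Best switch-proof equilibrium | $\alpha_D$ | $\Theta(p\,2^{Dp})$, and larger than $\alpha_D$ | $\infty$ |
| Best user equilibrium | $\alpha_D$ | $\alpha_D$ | $\alpha_D$ |

The main contribution is the middle row. The effect is already large for the root-mean-square travel time, $p=2$. Capacities raise the ratio from $4/3$ to more than $2.19$ for linear latencies, and from about $2.151$ to at least $16$ for the quartic latencies common in traffic planning.

The closest earlier lower bounds concern the maximum travel time with several OD pairs and no capacities (Weitz 2001; Correa et al. 2007; Lin, Roughgarden, Tardos, and Walkover 2011). They do not transfer directly to our setting. When several OD pairs are merged into one, drivers can exchange destinations wherever their routes meet. Our upper bound uses these exchanges to keep the ratio finite for each finite $p$, which is impossible with two OD pairs if $p>1$. Our lower bound has to withstand all such exchanges. It shares the use of geometrically scaled layers with the single-sink example of Correa et al. (2007) and the load-balancing examples of Caragiannis et al. (2011). Cole, Dodis, and Roughgarden (2012) also study $p$-norms, but they aggregate over the arcs of a path, whereas we aggregate over users.

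Section 2 fixes the notation. Section 3 contains the construction and the matching upper bound. Section 4 settles the first and last rows of the table, and Section 5 lists some remaining questions.

## 2. The Model

An instance consists of a directed network $G=(V,A)$, an origin $s$, a destination $t$, and a demand $d>0$. Parallel arcs are allowed. Arc $a$ has a capacity $c_a\in(0,\infty]$ and a continuous, non-decreasing latency function $\ell_a:[0,\infty)\to[0,\infty)$. A flow $f$ assigns a value $f_P\ge0$ to each $s$-$t$ path $P$. We write
$$|f|:=\sum_Pf_P,\qquad f_a:=\sum_{P\ni a}f_P,\qquad \ell_P(f):=\sum_{a\in P}\ell_a(f_a).$$
The flow is *feasible* if $|f|=d$ and $f_a\le c_a$ for all $a$. We assume that a feasible flow exists. A path is *used* if $f_P>0$, and an arc is *saturated* if $f_a=c_a$. We measure a flow by
$$\|f\|_p:=\Big(\sum_Pf_P\,\ell_P(f)^p\Big)^{1/p}\quad(1\le p<\infty),\qquad \|f\|_\infty:=\max_{P:f_P>0}\ell_P(f).$$
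Thus $\|f\|_1$ is the total travel time.

**Definition 2.1.** A feasible flow $f$ is

(a) a *user equilibrium* if $\ell_P(f)\le\ell_Q(f)$ whenever $P$ is used and $Q$ has no saturated arc;

(b) a *switch-proof equilibrium* if $\ell_P(f)\le\ell_Q(f)$ whenever $P$ is used and every saturated arc of $Q$ belongs to $P$;

(c) a *Beckmann equilibrium* if it minimizes $\sum_a\int_0^{f_a}\ell_a(z)\,dz$ among feasible flows.

Concepts (a) and (c) are those of Schulz and Stier Moses (2002). The pairs $P,Q$ in (b) are exactly those for which a small amount of flow can feasibly be moved from $P$ to $Q$. Hence (c) implies (b), and (b) implies (a). Without capacities, the three coincide.

Following Correa et al. (2004), let $\beta(\mathcal L)$ be the smallest $\beta\ge0$ such that
$$z\,\big(\ell(y)-\ell(z)\big)\le\beta\,y\,\ell(y)\qquad\text{for all }\ell\in\mathcal L\text{ and }0\le z\le y, \tag{2.1}$$
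and put $\alpha(\mathcal L):=1/(1-\beta(\mathcal L))$. For an integer $D\ge1$, let $\mathcal L_D$ be the set of polynomials of degree at most $D$ with non-negative coefficients. Its values are $\beta_D=D(D+1)^{-1-1/D}$ and $\alpha_D=1/(1-\beta_D)$.

Without capacities, all used paths of an equilibrium $f$ have the same latency. For every feasible $x$, the bound for total travel time and Hölder's inequality then give
$$\|f\|_p=d^{1/p-1}\|f\|_1\le\alpha(\mathcal L)\,d^{1/p-1}\|x\|_1\le\alpha(\mathcal L)\,\|x\|_p .$$

A variant of the known examples for maximum travel time explains why we consider only one OD pair. Join $k$ arcs $a_1,\dots,a_k$ of latency $\ell(z)=z$ into a chain by arcs of latency zero. One OD pair sends $\delta$ units along the whole chain. A second pair, with demand $k$, has a direct arc of latency $1$, zero-latency arcs from its origin to the tail of each $a_j$, and zero-latency arcs from each head to its destination. At equilibrium the direct arc is used, since otherwise the second pair would use some $a_j$ of latency at least $1+\delta$. So every $a_j$ has latency at least $1$, and $\|f\|_p^p\ge\delta k^p$. Routing the entire second pair on its direct arc gives $\|x\|_p^p=\delta(\delta k)^p+k$. Letting $k\to\infty$ and then $\delta\to0$ makes the ratio unbounded for each $1<p<\infty$, even without capacities.

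We will use the following standard consequence of Brouwer's theorem twice.

**Lemma 2.2** (Hartman and Stampacchia 1966). *If $Z\subset\mathbb R^n$ is non-empty, compact and convex and $\Phi:Z\to\mathbb R^n$ is continuous, then some $z\in Z$ minimizes the linear function $z'\mapsto\Phi(z)\cdot z'$ over $Z$.*

## 3. The Best Switch-Proof Equilibrium

Let $\rho_D(p)$ be the infimum of all $\rho$ with the following property: every instance with latencies in $\mathcal L_D$ has a switch-proof equilibrium $f$ such that $\|f\|_p\le\rho\|x\|_p$ for all feasible $x$. The results cited above give $\rho_D(1)=\alpha_D$. In this section we determine the order of growth of $\rho_D(p)$.

### 3.1. A Recursive Family of Instances

The basic unit of the construction is a route with two congestible halves. Each half is a shortcut for other groups of drivers, who fill it until it is as slow as their own routes. Those routes are built in the same way, at no more than half the length. Halving a travel time divides its $p$-th power by $2^p$, so the groups that cause the congestion can be about $2^p$ times larger than the group that suffers from it.

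Fix an integer $N\ge1$ and reals $K>0$ and $\theta\in(0,1]$. Put
$$W_i:=2^{N-i}K\quad(1\le i\le N),\qquad W_{N+1}:=0,\qquad w_i:=W_i-W_{i+1}.$$
We define a *gadget* $\Gamma_h(m,T)$ of height $h\ge0$, mass $m>0$ and length $T>0$. It has a first terminal $u_0$ and a last terminal $v_0$. It has an *entry arc* $(s,u_0)$ and an *exit arc* $(v_0,t)$, each with latency $0$ and capacity $m$. Only entry and exit arcs will have finite capacity.

If $h=0$, there is one more arc, $(u_0,v_0)$, with constant latency $T$. We call this arc both the *bridge* and the *spine* of the gadget.

If $h\ge1$, put $\tau:=\theta T/(2N)$ and add the following parts, in which all nodes other than $s,t,u_0,v_0$ are new.

- The *spine* is a path $u_0,u_1,\dots,u_N,v_N,\dots,v_1,v_0$. Its middle arc $(u_N,v_N)$ is the *bridge* and has constant latency $(1-\theta)T$. The subpaths before and after the bridge are the left and right *wings*. The arcs $(u_{i-1},u_i)$ and $(v_i,v_{i-1})$ have latency $z\mapsto\tau\,(z/(W_im))^D$.
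- For $i=1,\dots,N$, there is a node $u_i'$, an arc $(u_i,u_i')$ of latency $0$, and a copy of $\Gamma_{h-1}(w_im,\,i\tau)$ with terminals $u_0$ and $u_i'$. This copy is the $i$-th *left child*.
- For $i=1,\dots,N$, there is a node $v_i'$, an arc $(v_i',v_i)$ of latency $0$, and a copy of $\Gamma_{h-1}(w_im,\,i\tau)$ with terminals $v_i'$ and $v_0$. This copy is the $i$-th *right child*.

```
       +--- child ---> u1'        v1' --- child --+
       |               ^          |               v
 s ==> u0 -----------> u1 ------> v1 -----------> v0 ==> t
           left wing      bridge      right wing
```

FIGURE 1. *A gadget with $N=1$. Each child has its own entry and exit arcs, which are not shown.*

The instance $I_h$ consists of $s$, $t$ and one *root* gadget $\Gamma_h(1,1)$. Its demand is the total capacity of all entry arcs. Every feasible flow therefore saturates all entry and exit arcs.

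The network is acyclic. Recursively, list $u_0$, the inner nodes of the left children, $u_1,\dots,u_N$, the nodes $u_i'$, the nodes $v_i'$, then $v_N,\dots,v_1$, the inner nodes of the right children, and $v_0$. Moreover, each of $u_1,\dots,u_N$ has only one incoming arc, and each of $v_1,\dots,v_N$ has only one outgoing arc. This has the following consequence.

**Observation 3.1.** *An $s$-$t$ path that contains the wing arc next to a bridge contains that entire wing. An $s$-$t$ path that contains a bridge contains the entire spine.*

Reversing all arcs exchanges left and right, so we give the arguments for left wings only.

**Lemma 3.2.** *Consider a feasible flow and a gadget of mass $m$ and positive height. Let $z$ be the flow on its bridge and $z_j$ the flow on the bridge of its $j$-th left child. Then the flow on $(u_{i-1},u_i)$ is*
$$y_i=W_im+z-\sum_{j\ge i}z_j. \tag{3.1}$$

*Proof.* We show simultaneously, by induction on the height, that the arcs of a gadget and its descendants bring a net amount of $m-z$ into its first terminal and take a net amount of $m-z$ out of its last terminal. For height $0$, this holds because the entry and exit arcs are saturated.

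For positive height, the induction hypothesis and flow conservation at $u_j'$ show that $(u_j,u_j')$ carries $w_jm-z_j$. Conservation at $u_N,\dots,u_i$ gives (3.1). The net amount brought into $u_0$ is thus $m+\sum_j(w_jm-z_j)-y_1=m-z$. The argument for $v_0$ is symmetric. □

**Lemma 3.3.** *In every switch-proof equilibrium of $I_h$, the spine of each gadget of length $T$ has latency at least $T$. If the gadget has positive height and mass $m$, then each wing has latency at least $\theta T/2$ and is traversed in full by at least $Km$ units of flow.*

*Proof.* We use induction on the height. Height $0$ is clear. For positive height, let $i$ be the largest index with $z_i>0$, or $i=0$ if there is none.

Suppose $i\ge1$. By Observation 3.1, some used path contains the whole spine of the $i$-th left child. That spine leads from $u_0$ to $u_i'$ and has latency at least $i\tau$ by induction. Replace it by $u_0,u_1,\dots,u_i,u_i'$. The result is a path because the network is acyclic, and its new arcs are uncapacitated. As the flow is switch-proof, the first $i$ arcs of the wing have total latency at least $i\tau$. This is trivially true for $i=0$ as well.

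For $j>i$, equation (3.1) gives $y_j\ge W_jm$, so the $j$-th arc has latency at least $\tau$. The wing therefore has latency at least $N\tau=\theta T/2$. Adding the other wing and the bridge gives at least $T$ for the spine.

Finally, $y_j-W_jm$ is non-decreasing in $j$ by (3.1). If $y_N<W_Nm$, every arc of the wing would have latency less than $\tau$, a contradiction. Hence $y_N\ge Km$, and this flow traverses the whole wing by Observation 3.1. □

### 3.2. Lower Bounds for $\rho_D(p)$

For $1\le p<\infty$, define
$$\kappa:=2K\Big(\frac\theta2\Big)^p,\qquad q:=2\sum_{i=1}^Nw_i\Big(\frac{i\theta}{2N}\Big)^p,\qquad \eta:=1-\theta+\frac\theta N\sum_{i=1}^NW_i^{-D}.$$

**Lemma 3.4.** *If $q\le1$, then $\rho_D(p)\ge\kappa^{1/p}/\eta$.*

*Proof.* Give a gadget of mass $m$ and length $T$ the weight $mT^p$. Its children have total weight $q\,mT^p$. In $I_h$ with $h\geq1$, the gadgets of positive height thus have total weight $S_h:=\sum_{j<h}q^j$, and those of height $0$ have total weight $q^h\le S_h/h$.

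Let $f$ be a switch-proof equilibrium. Distinct wings share no arcs, and $z\mapsto z^p$ is superadditive. So $\ell_P(f)^p$ is at least the sum of the $p$-th powers of the latencies of the wings contained in $P$. By Lemma 3.3, the two wings of a gadget contribute at least $2Km(\theta T/2)^p=\kappa\,mT^p$. Hence $\|f\|_p^p\ge\kappa S_h$.

Now let $x$ send, for every gadget, its mass along its entry arc, spine and exit arc. This flow is feasible. Distinct spines share no arcs, so a spine of positive height has latency $(1-\theta)T+2\tau\sum_iW_i^{-D}=\eta T$. Therefore
$$\|x\|_p^p=\eta^pS_h+q^h\le(\eta^p+1/h)\,S_h .$$
The claim follows as $h\to\infty$. □

We can now prove the main result.

**Theorem 3.5.** *For every integer $D\ge1$ and every $1\le p<\infty$,*
$$\rho_D(p)\ \ge\ \max\Big\{2^{D(p-1)},\ \frac{\lfloor p\rfloor\,2^{Dp}}{5^{D+1}}\Big\}.$$
*Moreover, $\rho_D(p)>\alpha_D$ for every $p>1$, and $\rho_D(\infty)=\infty$. These bounds hold already for acyclic networks in which only arcs incident to $s$ or $t$ have capacities.*

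*Proof.* First take $\theta=1$, $N=\lfloor p\rfloor$ and $K=2^p/5$. Then $\kappa=2/5$. We have $w_N=K$ and $w_{N-j}=2^{j-1}K$ for $1\le j<N$. Since $(1-j/N)^p\le e^{-j}$,
$$q=\frac25\Big(1+\sum_{j=1}^{N-1}2^{j-1}\big(1-\tfrac jN\big)^p\Big)\le\frac25\Big(1+\frac1{e-2}\Big)<1 .$$
Also $\eta\le2/(NK^D)$ and $\kappa^{1/p}\ge2/5$. Lemma 3.4 yields $\rho_D(p)\ge NK^D/5$, which is the second term of the maximum.

Next take $N=1$, any $K\ge2^{p-1}$, and $\theta=(2^{p-1}/K)^{1/p}$. Then $\kappa=q=1$, so
$$\rho_D(p)\ge\Big[1-\big(2^{p-1}/K\big)^{1/p}\big(1-K^{-D}\big)\Big]^{-1}. \tag{3.2}$$
The choice $K=2^{p-1}$ gives the first term.

Let $p>1$ and $K_0:=(D+1)^{1/D}$, so that $\beta_D=K_0^{-1}(1-K_0^{-D})$. If $K_0\ge2^{p-1}$, the right-hand side of (3.2) with $K=K_0$ exceeds $\alpha_D$, because $(2^{p-1}/K_0)^{1/p}>K_0^{-1}$. Otherwise, $\rho_D(p)\ge2^{D(p-1)}>D+1>\alpha_D$.

For $p=\infty$, take $N=\theta=1$. By the balance statement in the proof of Lemma 3.2 and conservation at the root's first terminal, the root's bridge carries one unit of flow. Observation 3.1 and Lemma 3.3 give $\|f\|_\infty\ge1$ for every switch-proof $f$. On the other hand, $\|x\|_\infty\le\max\{K^{-D},2^{-h}\}$, which can be made arbitrarily small. □

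For $p=2$, the theorem gives $\rho_4(2)\ge16$. Inequality (3.2) with $K=3$ gives $\rho_1(2)\ge[1-(2/3)^{3/2}]^{-1}>2.19$.

The bounds for finite $p$ do not depend on the demand exhausting the capacity of the network. Add to $I_h$ an uncapacitated arc $(s,t)$ of constant latency $H$, and let $H\to\infty$. Along any sequence of switch-proof equilibria with bounded norm, the flow on this arc tends to zero. A limit point is feasible for $I_h$, and it is switch-proof because a violation of Definition 2.1(b) persists under small perturbations. The lower bound on $\|f\|_p$ therefore carries over in the limit, while $x$ is unchanged.

### 3.3. A Matching Upper Bound

Fix $1\le p<\infty$ and an instance. We first select an equilibrium. Apply Lemma 2.2 to the set of feasible flows and the map $f\mapsto(\ell_P(f)^p)_P$. We obtain a feasible flow $f$ that solves the linear program
$$\min\Big\{\sum_Pl(P)^p\,g_P:\ g\text{ is feasible}\Big\},\qquad\text{where } l_a:=\ell_a(f_a). \tag{3.3}$$
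Here $l(R)$ denotes the sum of $l_a$ along a walk $R$, and we use the same notation for other arc vectors. The flow $f$ is switch-proof, since a violation would give a feasible shift of flow that lowers the objective of (3.3).

By linear programming duality, there are a number $\lambda$ and prices $\mu_a\ge0$, positive only on saturated arcs, such that
$$l(Q)^p+\mu(Q)\ge\lambda\quad\text{for all $s$-$t$ paths }Q,\text{ with equality if }f_Q>0. \tag{3.4}$$
The inequality extends to $s$-$t$ walks by deleting cycles. Every feasible $x$ satisfies $\mu_ax_a\le\mu_af_a$ for all $a$. Hence
$$\|f\|_p^p=\lambda d-\sum_a\mu_af_a\le\sum_Px_P\big(\lambda-\mu(P)\big). \tag{3.5}$$

We bound $\lambda-\mu(P)$ by following a node potential along $P$. For $\gamma>0$ and a node $v$ reachable from $s$, let
$$\pi_\gamma(v):=\min\big\{\mu(R)+\gamma^p\,l(R)^p:\ R\text{ is an $s$-$v$ walk}\big\}.$$
Then $\pi_\gamma(s)=0$, and $\pi_\gamma(t)\ge\lambda$ for $\gamma\ge1$. The next two lemmas give two ways to cross an arc. The first applies to every arc but decreases $\gamma$.

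**Lemma 3.6.** *Let $a=(u,v)$ with $u$ reachable from $s$, let $B>0$, and put $\gamma':=\gamma e^{-l_a/B}$. Then*
$$\pi_{\gamma'}(v)\le\pi_\gamma(u)+\mu_a+\gamma^pB^{p-1}l_a .$$

*Proof.* Let $R$ attain $\pi_\gamma(u)$, put $r:=l(R)$, and let $\varphi(z):=(\gamma e^{-z/B}(r+z))^p$. Extending $R$ by $a$ shows that $\pi_{\gamma'}(v)\le\pi_\gamma(u)+\mu_a+\varphi(l_a)-\varphi(0)$. With $y:=(r+z)/B$, we have for $z\ge0$
$$\varphi'(z)=\gamma^pe^{-pz/B}B^{p-1}\cdot p\,y^{p-1}(1-y)\le\gamma^pB^{p-1},$$
because $p\,y^{p-1}(1-y)\le1-y^p\le1$ by convexity. □

The second way applies to arcs that carry equilibrium flow. Let $Q$ be a path used by $f$ that contains $a$, and let $\sigma$ be the length of the part of $Q$ before $a$. Define
$$b(Q,a):=\int_\sigma^{\sigma+l_a}p\,\max\{z,\ l(Q)-z\}^{p-1}\,dz .$$
Note that $\sum_{a\in Q}b(Q,a)\le2\,l(Q)^p$. For an arc with $f_a>0$, let $b_a$ be the minimum of $b(Q,a)$ over the used paths $Q\ni a$. Then
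$$\sum_{a:f_a>0}f_ab_a\le\sum_{Q:f_Q>0}f_Q\sum_{a\in Q}b(Q,a)\le2\,\|f\|_p^p. \tag{3.6}$$

**Lemma 3.7.** *If $a=(u,v)$, $f_a>0$ and $\gamma\ge2$, then $\pi_\gamma(v)\le\pi_\gamma(u)+\mu_a+\gamma^pb_a$.*

*Proof.* Let $Q$ attain $b_a$, and let $Q'$ be its part from $s$ to $u$. Put $T:=l(Q)$, $\sigma:=l(Q')$ and $\psi(z):=\max\{\sigma+z,\,T-\sigma-z\}$. Then $b_a=\int_0^{l_a}p\,\psi(z)^{p-1}dz$. Let $R$ attain $\pi_\gamma(u)$, and put $r:=l(R)$.

If $r+z<\psi(z)$ for all $z\in[0,l_a]$, then $(r+l_a)^p-r^p\le b_a$, and it suffices to extend $R$ by $a$.

Otherwise, let $z_0\in[0,l_a]$ be the smallest point with $r+z_0\ge\psi(z_0)$. Put
$$X:=r+z_0,\qquad Y:=\sigma+z_0,\qquad Z:=T-\sigma-z_0 .$$
These numbers are non-negative, and $X\ge\max\{Y,Z\}$. The walk that follows $R$ to $u$ and then $Q$ to $t$ has length $X+Z$, while $Q$ has length $Y+Z$. Comparing the two in (3.4) gives
$$\mu(Q')-\mu(R)\le(X+Z)^p-(Y+Z)^p\le(2X)^p-(Y+X)^p\le2^p(X^p-Y^p).$$
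The second inequality holds because $z\mapsto(X+z)^p-(Y+z)^p$ is non-decreasing and $Z\le X$. Now extend $Q'$ by $a$. Since $\gamma\ge2$,
$$\begin{aligned}
\pi_\gamma(v)&\le\mu(R)+\mu_a+\gamma^p\big(X^p-Y^p+(\sigma+l_a)^p\big)\\
&=\pi_\gamma(u)+\mu_a+\gamma^p\Big(\int_0^{z_0}p(r+z)^{p-1}dz+\int_{z_0}^{l_a}p(\sigma+z)^{p-1}dz\Big).
\end{aligned}$$
We have $r+z<\psi(z)$ for $0\le z<z_0$, and $\sigma+z\le\psi(z)$ for all $z$. The two integrals thus add up to at most $b_a$. □

Joining $R$ to the end of $Q$ is the step that requires a single OD pair.

**Theorem 3.8.** *For every integer $D\ge1$ and every $1\le p<\infty$, we have $\rho_D(p)\le11^{D+1}\,p\,2^{Dp}$.*

*Proof.* Let $f$ be as above and let $x$ be feasible. Put $K:=11\cdot2^p$, and call an arc *crowded* if $f_a>Kx_a$. Every other arc satisfies $l_a\le\ell_a(Kx_a)\le K^D\ell_a(x_a)$.

Fix a path $P$ and a number $S>K^D\ell_P(x)$. The uncrowded arcs of $P$ have total length at most $S$. Start at $s$ with $\gamma=2e^{1/p}$ and follow $P$. Apply Lemma 3.7 to crowded arcs, and Lemma 3.6 with $B=pS$ to the others. In total, $\gamma$ shrinks by a factor of at most $e^{S/B}=e^{1/p}$. So $\gamma\ge2$ and $\gamma^p\le e\,2^p$ throughout. On arrival at $t$ we obtain
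$$\lambda-\mu(P)\le e\,2^p\Big(p^{p-1}S^p+\sum_{a\in P\text{ crowded}}b_a\Big).$$
Let $S$ decrease to $K^D\ell_P(x)$, and substitute into (3.5). Crowded arcs have $x_a<f_a/K$, so (3.6) gives
$$\|f\|_p^p\le e\,2^pp^{p-1}K^{Dp}\,\|x\|_p^p+\frac{2e}{11}\,\|f\|_p^p .$$
As $2e/11<1/2$, it follows that $\|f\|_p^p\le2e\,2^pp^{p-1}K^{Dp}\|x\|_p^p$. Hence $\|f\|_p\le4e\,pK^D\|x\|_p\le11\,pK^D\|x\|_p$. □

**Corollary 3.9.** *For fixed $D\ge1$, $\rho_D(p)=\Theta(p\,2^{Dp})$.*

## 4. The Other Two Equilibrium Concepts

### 4.1. Beckmann Equilibrium

The equilibrium selected in Section 3.3 depends on $p$. A simple example shows that the Beckmann equilibrium cannot take its place. The example reflects the conflict between average and maximum delay, which Liu, Deng, Zeng, and Chen (2020) study for general delay functions.

**Theorem 4.1.** *For every integer $k\ge2$, there is an instance with constant latencies and $3k+1$ nodes that has a unique Beckmann equilibrium $f$ and a feasible flow $x$ with $\|f\|_p\ge\frac12k^{1-1/p}\|x\|_p$ for all $1\le p\le\infty$.*

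*Proof.* Take a path $v_0,\dots,v_k$ whose arcs have latency $1$. For $1\le j<k$, add nodes $o_j$ and $o_j'$, an arc $(o_j,v_j)$ of latency $1$, and arcs $(o_j,o_j')$ and $(v_j,o_j')$ of latency $0$. All these arcs are uncapacitated. Add the arcs $(s,v_0)$, $(v_k,t)$, $(s,o_j)$ and $(o_j',t)$ with latency $0$ and capacity $1$. The demand is $k$, so every feasible flow saturates them.

By conservation at $o_j$ and $o_j'$, the arcs $(o_j,v_j)$ and $(v_j,o_j')$ carry the same amount $z_j$. Each arc $(v_{j-1},v_j)$ therefore carries one unit, and the Beckmann objective is $k+\sum_jz_j$. Its unique minimizer has all $z_j=0$. It sends one unit along the entire path and all other flow along paths of latency $0$, so $\|f\|_p=k$.

Setting all $z_j=1$ allows a decomposition $x$ into $k$ paths of unit flow, each containing exactly one arc $(v_{j-1},v_j)$. These paths have latency at most $2$, so $\|x\|_p\le2k^{1/p}$. □

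### 4.2. Best User Equilibrium

We turn to Definition 2.1(a), under which the theorem of Schulz and Stier Moses can be improved to all $p$ without any loss. The idea is to start from a given feasible flow $x$ and to give its drivers priority on their current routes. A driver then leaves her route only if it has become at least as slow as every route in use.

**Lemma 4.2.** *For every feasible flow $x$, there are a feasible flow $f$ and a number $M$ such that*

(i) *$\ell_P(f)\le M$ if $f_P>0$;*

(ii) *$\ell_P(f)\ge M$ if $P$ has no arc saturated by $f$;*

(iii) *$\ell_P(f)\ge M$ if $f_P<x_P$.*

*In particular, $f$ is a user equilibrium.*

*Proof.* Let $Z$ be the set of pairs $(w,y)$ of flows with $w_P\le x_P$ for all $P$ and $|w|+|y|=d$. Write $f=w+y$. For a positive integer $n$, give the coordinate $w_P$ the cost $\ell_P(f)$, and give the coordinate $y_P$ the cost
$$\ell_P(f)+n\sum_{a\in P}(f_a-c_a)^+ .$$
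Lemma 2.2 provides a point of $Z$ that minimizes the linear function given by its own costs. Let $M$ be the multiplier of the demand constraint. Every positive coordinate has cost at most $M$. Every coordinate below its upper bound, which includes every $y_P$, has cost at least $M$. This gives (i) and (iii). It also gives $\ell_P(f)\ge M$ whenever $f_a\le c_a$ on all of $P$.

If $y=0$ for some $n$, then $f=x$ is feasible and we are done. Otherwise, for each $n$ some path has $w_P<x_P$, and so $0\le M\le\Lambda:=\sum_a\ell_a(d)$. If $f_a>c_a$, then $w_a\le x_a\le c_a$ shows that $a$ lies on a path with $y_P>0$. Hence $n(f_a-c_a)\le\Lambda$.

Choose a subsequence along which $(f,M)$ converges as $n\to\infty$. The limit flow is feasible. The hypotheses of (i)–(iii) are strict inequalities, so if one holds in the limit, it holds for all large $n$ in the subsequence. The conclusions pass to the limit by continuity. □

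For a feasible flow $f$ and $0\le k\le d$, let
$$H_k(f):=\max\Big\{\sum_Pg_P\,\ell_P(f):\ 0\le g_P\le f_P\text{ for all }P,\ |g|=k\Big\}$$
be the total travel time of the $k$ slowest units of flow.

**Theorem 4.3.** *Consider an instance with one OD pair, arbitrary capacities, and latencies in a class $\mathcal L$ with $\beta(\mathcal L)<1$. For every feasible flow $x$, there is a user equilibrium $f$ such that $H_k(f)\le\alpha(\mathcal L)H_k(x)$ for all $0\le k\le d$. Consequently, $\|f\|_p\le\alpha(\mathcal L)\|x\|_p$ for all $1\le p\le\infty$.*

*Proof.* Write $\alpha$ and $\beta$ for $\alpha(\mathcal L)$ and $\beta(\mathcal L)$. Take $f$ and $M$ from Lemma 4.2. Put $w_P:=\min\{f_P,x_P\}$ and $\nu:=|f-w|=|x-w|$.

Suppose first that $k\ge\nu$, and let $g$ attain $H_k(f)$. The pathwise minimum of $g$ and $w$ has value at least $k-\nu$. Choose a flow $g'\le\min\{g,w\}$ with $|g'|=k-\nu$, and define
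$$f':=f-w+g',\qquad x':=x-w+g',\qquad U:=\nu M+\sum_Pg'_P\,\ell_P(f).$$
Properties (i) and (iii) give
$$H_k(f)\le U\qquad\text{and}\qquad\sum_af'_a\,\ell_a(f_a)\le U\le\sum_ax'_a\,\ell_a(f_a). \tag{4.1}$$

We claim that every arc satisfies
$$x_a'\big(\ell_a(f_a)-\ell_a(x_a)\big)\le\beta f_a'\,\ell_a(f_a).$$
This is clear if $f_a\le x_a$. If $f_a>x_a$, then $f_a-f_a'=x_a-x_a'\ge0$ implies $x_a'\le x_af_a'/f_a$, and the claim follows from (2.1).

Since $x'\le x$ and $|x'|=k$, summing the claim over all arcs and using (4.1) yields $U\le H_k(x)+\beta U$. Thus $H_k(f)\le U\le\alpha H_k(x)$.

For $k=\nu$, this argument shows that $\nu M\le\alpha H_\nu(x)$. For $k<\nu$ we therefore get
$$H_k(f)\le kM\le\alpha\,\tfrac k\nu H_\nu(x)\le\alpha H_k(x).$$

The choice $k=d$ gives the bound for $p=1$. Dividing by $k$ and letting $k\to0$ gives it for $p=\infty$. For the remaining $p$ we use the usual majorization argument. For $r\ge0$,
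$$\sum_Pf_P(\ell_P(f)-r)^+=\max_k\big(H_k(f)-kr\big)\le\max_k\big(\alpha H_k(x)-kr\big)=\sum_Px_P(\alpha\ell_P(x)-r)^+ .$$
Integrating against $p(p-1)r^{p-2}\,dr$ over $(0,\infty)$ gives $\|f\|_p^p\le\alpha^p\|x\|_p^p$. □

If $\mathcal L$ contains the constant functions, the factor is best possible for each $p$, even without capacities. To see this, take $\ell\in\mathcal L$ and a demand $d$ with $\ell(d)>0$. Put $n$ pairs of parallel arcs in series, each pair having latencies $\ell$ and the constant $\ell(d)$. At equilibrium every trip takes $n\ell(d)$. Alternatively, split the demand into $n$ equal groups, and let group $i$ take the $\ell$-arc in the $j$ pairs $i,\dots,i+j-1$ modulo $n$. With $z=jd/n$, every trip then takes $j\ell(z)+(n-j)\ell(d)$. For every $p$, the ratio of the norms is
$$\Big[1-\frac{z\,(\ell(d)-\ell(z))}{d\,\ell(d)}\Big]^{-1},$$
and the supremum of this expression is $\alpha(\mathcal L)$.

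## 5. Conclusion

For total travel time, capacities leave the guarantee of the best equilibrium unchanged under each of the three definitions. For one OD pair and any larger $p$, this remains true only under the most permissive one. Comparing Theorems 3.5 and 4.3 shows what the guarantee then relies on: some drivers must forgo a faster route that is physically available to them. Once they take such routes, the unavoidable loss for polynomial latencies of fixed degree $D$ grows like $p\,2^{Dp}$. For each finite $p$, it is still independent of the size of the network.

Our bounds on $\rho_D(p)$ differ by a factor that depends only on $D$, and the exact value is open even for $\rho_1(2)$. In addition, the equilibria in Theorems 3.8 and 4.3 come from fixed-point arguments. We do not know whether equilibria with comparable guarantees can be computed in polynomial time.
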